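# Collapse can wait: Markov clustering needs exponentially many iterations on unweighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov clustering (MCL) is among the most widely used graph clustering algorithms. It converges doubly exponentially near its final clustering, but the time it needs to get there has remained unclear. We show that this time can be exponential. With the default parameters and exact arithmetic, there are unweighted undirected graphs on $n$ vertices that MCL clusters only after $4.39^n$ iterations. The graphs are ordinary ring lattices. We decompose each iterate into a Gaussian kernel and a residual, and prove that the residual contracts while the width of the Gaussian moves exponentially slowly. The analysis gives the exact exponent of the running time on these graphs, and a sharp threshold between fragmentation into singletons and collapse to a rank-1 matrix.

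## 1 Introduction

The Markov cluster algorithm [vD00, vD08] finds communities by simulating a random walk that repeatedly rewrites its own transition matrix. It has become a standard tool, notably for detecting protein families [EvDO02]. One adds a loop at every vertex and normalizes the adjacency matrix to a stochastic matrix $\mathbf P_0$. With the default parameters, one then iterates

$$
\mathbf P_{t+1}(x,y)=\frac{\big(\mathbf P_t^2(x,y)\big)^2}{\sum_z\big(\mathbf P_t^2(x,z)\big)^2}. \tag{1}
$$

Squaring the matrix is called *expansion*, and squaring and renormalizing its entries is called *inflation*. The clusters are read from the idempotent limit $\mathbf P_\infty$.

Near such a limit the convergence is quadratic, and the iteration counts seen in practice are small. No global bound accompanies these facts. The basic complexity question is therefore: *when MCL does cluster a graph, does it do so in polynomially many iterations?*

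We show that it need not. Our approach resembles the analysis of self-attention by Dong, Cordonnier and Loukas [DCL21]. They split the state into a rank-1 part and a residual, use an invariance to cancel the low-order effect of the residual, and unroll a one-layer inequality. They also describe a tug-of-war between stochastic mixing, which drives the rank to one, and nonlinearities, which resist it.

In MCL this tug-of-war can end in an almost perfect draw. On the real line, expansion doubles the variance of a Gaussian kernel and inflation halves it. On a finite cycle, the two operations cancel up to an exponentially small error. We thus measure the residual from the Gaussian kernels. Its first-order effect on the variance cancels, which lets us isolate a drift much smaller than the residual itself.

The paper makes three contributions. (1) We prove an exponential lower bound for MCL on unweighted graphs that it provably does cluster. (2) We determine the exponent of the running time on ring lattices. (3) We locate the threshold at which their clustering changes from $n$ singletons to one cluster.

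**Notation.** For $x\in\mathbb Z_n$, $|x|$ is the cyclic distance to $0$. We write $*$ for convolution and $\hat p(\xi)=\sum_xp(x)e^{-2\pi ix\xi/n}$. Powers of functions are pointwise. The norm $\|\mathbf P\|_\infty$ is the largest $\ell_1$ norm of a row. For a function $A$ on $\mathbb Z$, let $\operatorname{Per}A(x)=\sum_jA(x+jn)$. Finally,

$$
\varphi_v(x)=\frac{e^{-x^2/(2v)}}{\sqrt{2\pi v}},\qquad \theta_v=\operatorname{Per}\varphi_v,\qquad v_*=\frac{n}{2\sqrt2\,\pi}.
$$

## 2 Markov clustering stalls for exponentially long

The *ring lattice* $R(n,k)$ has vertex set $\mathbb Z_n$ and joins two vertices when their cyclic distance is at most $k$. When the iterates converge, we define the running time by

$$
T(n,k)=\min\{t:\ \|\mathbf P_t-\mathbf P_\infty\|_\infty\le1/2\}.
$$

We introduce the decomposition in §2.1, explain the slow motion in §2.2, and state the main result in §2.3.

### 2.1 The Gaussian decomposition argument

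Expansion and inflation both preserve symmetric circulant matrices. On a ring lattice we therefore have $\mathbf P_t(x,y)=p_t(y-x)$, where $p_0$ is uniform on $\{|x|\le k\}$ and

$$
p_{t+1}=F(p_t),\qquad F(p)=\frac{(p*p)^2}{\sum_x(p*p)(x)^2}. \tag{2}
$$

The same formula defines $F$ on $\mathbb Z$ and, with integrals, on $\mathbb R$ and on the circle $\mathbb T$. On $\mathbb R$, every $\varphi_v$ is a fixed point. These fixed points can be read as attention matrices with rank-1 query–key scores: by shift invariance, the kernel $\varphi_v(y-x)$ is the softmax over $y$ of $xy/v-y^2/(2v)$.

On $\mathbb Z_n$, we use a norm and a linear functional adapted to the variance $v$:

$$
\|h\|_{(v)}=\sqrt v\,\max_x\Big(1+\frac{|x|}{\sqrt v}\Big)^2|h(x)|,\qquad
\ell_v(h)=\sum_xw_v(x)h(x),
$$

where

$$
w_v=\operatorname{Per}W_v,\qquad W_v(x)=\Big(\frac{x^2}{v}-\frac23\Big)e^{-x^2/(4v)}.
$$

**Lemma 2.1 (Gaussian decomposition, simplified).** *An even vector $p$ close to a wide Gaussian has a locally unique representation*

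$$
p=\theta_{v}+\operatorname{res}(p)\qquad\text{with}\qquad \ell_{v}(\operatorname{res}(p))=0 .
$$

We write $v(p)$ for this variance and $\rho(p)=\|\operatorname{res}(p)\|_{(v(p))}$. The weight $W_v$ is chosen because, on $\mathbb R$, it is a left eigenvector of the derivative of $F$ at $\varphi_v$, with eigenvalue one.

### 2.2 The residual contracts and the variance barely moves

Two small quantities govern the dynamics:

$$
\varepsilon(v)=e^{-\pi^2v},\qquad d(v)=v\,e^{-4\pi^2v/3}.
$$

For large $v$ they satisfy $\varepsilon^2\ll d\ll\varepsilon$.

**Theorem 2.2 (Simplified).** *Fix $\delta>0$. There are positive constants $N,c,C$ such that, if $\rho=\rho(p)$ is small and $v=v(p)$ is large with $v\le(1-\delta)v_*$, then*

$$
\rho(F^N(p))\le\tfrac12\rho+C\varepsilon(v), \tag{3}
$$

$$
-C\,d(v)-C\rho^2\ \le\ \frac{v(F(p))}{v}-1\ \le\ -c\,d(v)+C\rho^2. \tag{4}
$$

Unrolling (3) brings the residual down to order $\varepsilon$. This is still far larger than $d$, so it is essential that (4) contains $\rho^2$ and no term linear in $\rho$. From then on, the variance decreases by a fraction of order $d(v)$ per iteration.

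*Proof sketch.* On $\mathbb R$, the linearization of the unnormalized map is conjugate to four times an Ornstein–Uhlenbeck kernel. Its eigenvalues on even functions are $4,1,\frac14,\frac1{16},\dots$. Normalization removes the first, and the condition $\ell_v(\operatorname{res}(p))=0$ removes the second. This gives (3).

The same condition cancels the linear term in $\ell_v(F(p)-\theta_v)$. What remains is the error made on $\theta_v$ itself, which Poisson summation evaluates. Full proofs are in the Appendix. ∎

### 2.3 Exponential running time on ring lattices

The initial vector of a ring lattice is a box, far from any Gaussian. We prove that on $\mathbb R$ the iterates of the uniform density on $[-1,1]$ converge to $\varphi_{\kappa^2}$, for an absolute constant $\kappa\in(0,\infty)$. This constant sets the scale in our main result.

**Theorem 2.3.** *Let $k=k(n)$ satisfy $k\to\infty$ and $n/k\to\infty$, and put $v=\kappa^2k^2$.*

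1. *If $\limsup v/v_*<1$, then for all large $n$ the iterates on $R(n,k)$ converge to the identity matrix, and*
$$\log T(n,k)=(1+o(1))\,\frac{4\pi^2v}{3}.$$
2. *If $\liminf v/v_*>1$, then for all large $n$ they converge to the rank-1 matrix $\frac1n\mathbf 1\mathbf 1^\top$, and*
$$\log T(n,k)=(1+o(1))\,\frac{n^2}{6v}.$$

*In both cases there is an integer $C$, independent of $n$, such that $\|\mathbf P_{T+C+j}-\mathbf P_\infty\|_\infty\le2\cdot2^{-2^j}$ for all $j\ge0$.*

The two exponents meet at $v=v_*$, where both equal $\sqrt2\pi n/3$. Taking $k=\lfloor(1-\delta)\sqrt{v_*}/\kappa\rfloor$ with $\delta$ arbitrarily small answers the question of the introduction.

**Corollary 2.4.** *There are connected, unweighted, undirected graphs with $n$ vertices and $O(n^{3/2})$ edges on which MCL converges to a clustering, but needs $e^{(\sqrt2\pi/3-o(1))n}$ iterations to come within $1/2$ of it. This exceeds $4.39^n$ for all large $n$.*

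Much sparser graphs are already slow. For $k=\lceil\log n\rceil$, the running time is $n^{\Theta(\log n)}$.

**Remark 1. Scope.** The theorem concerns the exact process (1). Implementations prune small entries and make rounding errors, and either can end the stall earlier. The default inflation exponent also matters: with exponent $r$, an iteration on $\mathbb R$ multiplies the variance of a Gaussian by $2/r$.

## 3 Mechanisms that end the stall

If expansion and inflation cancel, why does the algorithm finish at all? The cycle differs from the line in being discrete and in being closed. We take these two features in turn.

### 3.1 Discreteness produces singletons

Poisson summation gives, for $x\in\mathbb Z$,

$$
\sum_{y\in\mathbb Z}\varphi_v(y)\varphi_v(x-y)=\varphi_{2v}(x)\,\vartheta(x),\qquad
\vartheta(x)=\sum_{m\in\mathbb Z}(-1)^{mx}e^{-\pi^2vm^2}. \tag{5}
$$

Expansion thus leaves a ripple of relative size $2e^{-\pi^2v}$ that favors even sites. The smooth weight $W_v$ sees this ripple only through a further factor of order $ve^{-\pi^2v/3}$. The product is the drift $d(v)$, and its sign makes the kernel narrower.

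These asymptotics say nothing once $v$ is of constant size. For that stage we prove a global statement: on $\mathbb Z$, every even distribution with quadratically decaying entries converges to the point mass at $0$ (Lemma A.4).

### 3.2 Wrap-around produces rank collapse

Mass that travels around the cycle has the opposite effect. An exact duality reduces this mechanism to the previous one.

**Claim 3.1.** *Let $p_t$ be an orbit of $F$ consisting of even probability vectors on $\mathbb Z_n$. Then $q_t=\hat p_t^{\,2}/\sum_\xi\hat p_t(\xi)^2$ is another such orbit, and*

$$
\frac{q_t(1)}{q_t(0)}\ \le\ \big\|p_t-\tfrac1n\big\|_1^2\ \le\ \frac{1-q_t(0)}{q_t(0)}.
$$

*Proof.* The transform $\hat p_t$ is real and even, and $\hat p_{t+1}$ is proportional to $\hat p_t^{\,2}*\hat p_t^{\,2}$. Hence $q_{t+1}=F(q_t)$. The left side is $\hat p_t(1)^2$, and $|\hat p_t(1)|\le\|p_t-\frac1n\|_1$. The right side is $\sum_{\xi\ne0}\hat p_t(\xi)^2=n\|p_t-\frac1n\|_2^2$, so the second inequality is Cauchy–Schwarz. ∎

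The duality exchanges singletons with the single cluster. It takes a near-Gaussian of variance $v$ to one of variance $v_*^2/v$, which explains the threshold.

### 3.3 The last phase is doubly exponential

**Claim 3.2.** *If $p_t(0)\ge19/20$, then $1-p_{t+j}(0)\le4^{-2^j}$ for all $j\ge0$.*

*Proof.* Let $e_t=1-p_t(0)$. The vector $p_t*p_t$ has mass at least $(1-e_t)^2$ at $0$ and at most $2e_t$ elsewhere. Thus $e_{t+1}\le4e_t^2/(1-e_t)^4\le5e_t^2$. Now iterate $5e_{t+1}\le(5e_t)^2$, starting from $5e_t\le1/4$. ∎

## 4 Related works

The closest work is van Dongen's [vD00, vD08]. He introduced MCL, classified its idempotent limits, and proved local quadratic convergence. He also found non-idempotent fixed points, called flip-flop states, including circulant ones. Their existence is why a meaningful lower bound must prove that a clustering is eventually reached. Tuning edge weights close to such a state delays convergence, but escape from a linearly unstable state takes time only logarithmic in the distance to it. We know of no earlier superpolynomial lower bound in the input size. For $k$-means, the corresponding bounds are due to Arthur and Vassilvitskii [AV06] and Vattani [Vat11].

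Doubly exponential convergence is known for several iterations that recompute their own similarities. Examples are pure self-attention [DCL21], blurring mean shift [YT24], and, locally, iterated correlation matrices [AH26]. Our argument parallels the residual strategy of [DCL21], although none of its estimates is used.

Several of our tools are classical. Exponentially slow motion along a family of approximate equilibria is familiar from phase separation [CP89]. The map (2) is a nonlinear power method [Boy74, KR02] for Young's convolution inequality, whose extremizers on $\mathbb R$ are Gaussian [Bec75, BL76]. Lemma A.2 is the usual monotonicity argument for such methods. We need to identify fixed points that are not known to be extremizers, and do so with a score computation in the spirit of the Blachman–Stam inequality [Bla65].

## 5 Conclusion

With its default parameters, MCL has exponential worst-case iteration count, even on unweighted graphs that it clusters successfully. On ring lattices, a doubly exponential finish follows an exponentially long stall. Several questions remain. Is there a superpolynomial lower bound for other inflation exponents? Is the smoothed iteration count polynomial? Among unweighted graphs that MCL clusters, is $2^{O(n)}$ an upper bound?

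## A Deferred Proofs

We treat a bounded number of iterations in §A.1 and §A.2, and the limiting dynamics on $\mathbb R$ and $\mathbb Z$ in §A.3. These pieces give a complete run from a near-Gaussian in §A.4, and from a ring lattice in §A.5. Explicit Gaussian sums are collected in Lemma A.7, whose proof in §A.6 is independent of the other lemmas.

Fix $\delta\in(0,1/4)$. Call $v$ *admissible* if $v_{\min}\le v\le(1-\delta)v_*$, where $v_{\min}$ is a large constant that we enlarge finitely many times. Constants $c,C$ depend only on $\delta$. In §A.1, §A.2 and §A.6, $o(1)$ refers to $v\to\infty$, uniformly over admissible pairs $(v,n)$. All iterates and perturbations are real and even.

For $v\ge1$ we have

$$
\|h\|_1\le C\|h\|_{(v)},\qquad
\|g*h\|_{(v)}\le C\|g\|_{(v)}\|h\|_{(v)},\qquad
\sqrt v\,\|gh\|_{(v)}\le\|g\|_{(v)}\|h\|_{(v)}. \tag{6}
$$

For the second inequality, split the convolution according to whether $|y|\ge|x|/2$ or $|x-y|\ge|x|/2$.

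Put $U(p)=\sqrt{8\pi v}\,(p*p)^2$, so that $F=U/\sum U$. By (6), $U$ is a quartic map of bounded norm. By Lemma A.7(a), $\sum U(\theta_v)=1+O(\varepsilon)$. Therefore $F$ has uniformly bounded first and second derivatives on a $\|\cdot\|_{(v)}$-ball of fixed radius around $\theta_v$, and

$$
\|F(\theta_v)-\theta_v\|_{(v)}\le C\varepsilon(v). \tag{7}
$$

### A.1 The decomposition

Let $\gamma=\frac49\sqrt{2/3}$. Direct computation gives

$$
W_v\varphi_v=\gamma v\,\varphi_{2v/3}'',\qquad\text{and hence}\qquad \int W_v\,\partial_v\varphi_v\,dx=\frac\gamma v. \tag{8}
$$

**Lemma 2.1.** *There are constants $\eta_0,\eta_1,C_1>0$ with the following property. Let $v$ be admissible and $a=\|p-\theta_v\|_{(v)}\le\eta_0$. Then exactly one $v'$ with $|v'/v-1|\le\eta_1$ satisfies $\ell_{v'}(p-\theta_{v'})=0$. Moreover, $\|p-\theta_{v'}\|_{(v')}\le C_1a$, and*

$$
\frac{v'}v-1=\beta\,\ell_v(p-\theta_v)\qquad\text{for some }\beta\in\Big[\frac1{2\gamma},\frac2\gamma\Big]. \tag{9}
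$$

*The value $v(p):=v'$ does not depend on the choice of $v$.*

*Proof.* Let $G(s)=\ell_{sv}(p-\theta_{sv})$. For $s\in[\frac12,2]$, both $\max|\partial_sw_{sv}|$ and $\|\partial_s\theta_{sv}\|_{(v)}$ are bounded. Admissibility implies $n/\sqrt v\to\infty$, so Riemann sums and (8) give $\ell_{sv}(\partial_s\theta_{sv})=\gamma/s+o(1)$. Thus

$$
G'(s)=-\gamma+O(a+|s-1|)+o(1).
$$

For small $\eta_0,\eta_1$, this lies in $[-2\gamma,-\gamma/2]$ whenever $|s-1|\le\eta_1$. Also $|G(1)|\le Ca$. Taking $\eta_0$ much smaller than $\eta_1$ yields a unique root, and the mean value theorem gives (9). The residual bound follows from $|v'/v-1|\le Ca$.

Finally, $\sqrt{2\pi v}\,p(0)=1+O(\eta_0)+o(1)$. Any two choices of $v$, and their roots, therefore agree up to a factor $1+O(\eta_0)+o(1)$. By uniqueness the roots coincide. ∎

### A.2 A bounded number of iterations

Let $L_v$ be the derivative of $F$ at $\theta_v$.

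**Lemma A.1.** *For each fixed $N\ge1$ and every even $h$ with $\ell_v(h)=0$,*

$$
\|L_v^Nh\|_{(v)}\le(C4^{-N}+o(1))\,\|h\|_{(v)},
$$

*where $C$ does not depend on $N$.*

*Proof.* We first work on $\mathbb R$, with the norm $\|g\|_*=\operatorname{ess\,sup}\,(1+|x|)^2|g(x)|$. The derivative of $F$ at $\varphi_1$ is $L=\Pi\mathcal A$, where

$$
\mathcal Ag=4\sqrt{8\pi}\,\varphi_2\cdot(\varphi_1*g),\qquad \Pi g=g-\Big(\int g\Big)\varphi_1 .
$$

Since $\mathcal A\varphi_1=4\varphi_1$ and $\Pi\varphi_1=0$, we have $L^N=\Pi\mathcal A^N$. The kernel of $\mathcal A$ is $4e^{(x^2-y^2)/4}\varphi_{1/2}(x-y/2)$. By composition, the kernel of $\mathcal A^N$ is $4^NM_z$ at $z=2^{-N}$, where

$$
M_z(x,y)=e^{(x^2-y^2)/4}\,\varphi_{2(1-z^2)/3}(x-zy).
$$

For $|z|\le1/2$ the exponent is a uniformly negative definite quadratic form. The first four $z$-derivatives of $M_z$ are thus bounded by $Ce^{-c(x^2+y^2)}$.

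Because $M_{-z}(x,y)=M_z(x,-y)$, only the part even in $z$ acts on even functions. Taylor expansion gives

$$
\frac{M_z+M_{-z}}2=\sqrt{\tfrac32}\,\varphi_1(x)\Big[e^{-y^2/4}+\tfrac98z^2\big(x^2-\tfrac23\big)W_1(y)\Big]+O\big(z^4e^{-c(x^2+y^2)}\big).
$$

The projection $\Pi$ removes the first term. Consequently, for even $g$,

$$
\|L^Ng\|_*\le C\Big|\int W_1g\Big|+C4^{-N}\|g\|_*. \tag{10}
$$

To pass to $\mathbb Z_n$, let $[\cdot]$ denote rounding to the nearest integer. Set $\iota h(x)=\sqrt v\,h([x\sqrt v])$ for $|x|\sqrt v\le n/2$, and $\iota h(x)=0$ otherwise. Then $\iota h$ is even almost everywhere, and

$$
\int\iota h=\sum h,\qquad \|\iota h\|_*=(1+o(1))\|h\|_{(v)},\qquad \int W_1\,\iota h=\ell_v(h)+o(1)\|h\|_{(v)}.
$$

Let $u=\theta_v*\theta_v$. By Lemma A.7(a) and (7), $\iota u\to\varphi_2$ and $\iota F(\theta_v)\to\varphi_1$ in $\|\cdot\|_*$.

Suppose $\|h\|_{(v)}\le1$. The difference $\iota(\theta_v*h)-\varphi_1*\iota h$ is uniformly bounded. On each compact interval it tends to zero uniformly in $h$, because the rescaled convolution kernels converge in $L^1$. After multiplication by the Gaussian $\varphi_2$, it therefore tends to zero in $\|\cdot\|_*$. Since

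$$
\iota\big(DU(\theta_v)h\big)=4\sqrt{8\pi}\;\iota u\cdot\iota(\theta_v*h),
$$

the quotient rule gives $\|\iota L_vh-L\iota h\|_*\le o(1)\|h\|_{(v)}$. Apply this $N$ times and use (10). ∎

**Theorem 2.2.** *There are constants $N$ and $\eta_2>0$ such that the following holds. If $v=v(p)$ is admissible and $\rho=\rho(p)\le\eta_2$, then $F(p),\dots,F^N(p)$ admit the decomposition of Lemma 2.1, inequalities (3) and (4) hold, and*

$$
\rho(F^j(p))\le C(\rho+\varepsilon(v))\qquad(0\le j\le N). \tag{11}
$$

*Proof.* Write $p=\theta_v+h$ with $\ell_v(h)=0$. By Lemma A.1 we can choose $N$, and then $v_{\min}$, so that $\|L_v^Nh\|_{(v)}\le\rho/(4C_1)$. Taylor's theorem and (7) give

$$
F^j(p)-\theta_v=L_v^jh+O(\varepsilon+\rho^2)\qquad(j\le N)
$$

in $\|\cdot\|_{(v)}$. For small $\eta_2$, Lemma 2.1 now yields (11) and (3).

For (4), let $u=\theta_v*\theta_v$ and expand

$$
U(p)=U(\theta_v)+4\sqrt{8\pi v}\,u\cdot(\theta_v*h)+O(\rho^2).
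$$

By Lemma A.7(b), the value of $\ell_v$ on the linear term is

$$
\sum_x4\sqrt{8\pi v}\,\big(\theta_v*(w_vu)\big)(x)\,h(x)=\ell_v(h)+O(v\varepsilon\rho)=O(v^2\varepsilon^2+\rho^2).
$$

Since $v^2\varepsilon^2=o(d)$, Lemma A.7(c) gives

$$
\ell_v(U(p)-\theta_v)=-(8\pi^2\gamma+o(1))\,d+O(\rho^2).
$$

The normalizer is $Z=\sum U(p)=1+O(\varepsilon+\rho)$, and

$$
\ell_v(F(p)-\theta_v)=Z^{-1}\ell_v(U(p)-\theta_v)+(Z^{-1}-1)\,\ell_v(\theta_v).
$$

The last term is $O(\varepsilon^2+\rho^2)$, again by Lemma A.7(c). Applying (9) to $F(p)$ proves (4). ∎

### A.3 Limit shapes

For a nonzero, nonnegative $f$ on $\mathbb R$ or $\mathbb T$, define

$$
\Delta(f)=\frac{\|f\|_{3/2}\,\|f*f\|_3-\langle f,f*f\rangle}{\|f\|_{3/2}^3}.
$$

This is nonnegative by Hölder's inequality. It is continuous in $L^{3/2}$ by Young's inequality $\|f*g\|_3\le\|f\|_{3/2}\|g\|_{3/2}$. It is invariant under positive scalar multiples and, on $\mathbb R$, under dilations.

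**Lemma A.2.** *If $f_0\ne0$ is even, nonnegative, bounded and integrable, then $\Delta(F^t(f_0))\to0$.*

*Proof.* Normalize the iterates in $L^{3/2}$, so that the successor of $f$ is $f^+=(f*f)^2/\|f*f\|_3^2$. After one step the Fourier transforms are nonnegative, being positive multiples of $\hat f^2*\hat f^2$.

Let $J(f)=\langle f,f*f\rangle$, which is at most $1$. With the Plancherel measure, $J(f)=\int\hat f^3$. Convexity of the cube on $[0,\infty)$ gives

$$
J(f^+)\ge J(f)+3\langle f^+-f,f*f\rangle=J(f)+3\Delta(f).
$$

The values of $\Delta$ along the orbit are therefore summable. ∎

**Lemma A.3.** *Let $f\ne0$ be even, nonnegative, integrable and of bounded variation, with $\Delta(f)=0$. Up to a null set, $f$ is a multiple of a centered Gaussian on $\mathbb R$, and is constant on $\mathbb T$.*

*Proof.* Equality in Hölder's inequality means $f=bu^2$, where $u=f*f$ and $b>0$. Bounded variation makes $u$ Lipschitz, and hence $f$ too. Then $u'=f'*f$ is bounded and continuous. The set $\{f>0\}$ is nonempty, open, symmetric and closed under addition. It is thus an open subgroup, so $f>0$ everywhere.

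Consider the score $s=f'/f=2u'/u$, which is odd and continuous. Let $\nu$ be the measure $f(x)f(y)f(z)\,dx\,dy$ on $\{x+y+z=0\}$. It is invariant under permutations of the coordinates. We have

$$
I:=\int s(x)^2\,d\nu=\int s^2fu=4b\int u'^2u<\infty,
$$

$$
\int s(x)s(y)\,d\nu=\int s(x)f(x)u'(-x)\,dx=-\frac I2 .
$$

Hence $\int(s(x)+s(y)+s(z))^2\,d\nu=3I-3I=0$, and so $s(x+y)=s(x)+s(y)$ everywhere. A continuous additive real function is linear on $\mathbb R$ and zero on $\mathbb T$. ∎

**Lemma A.4.** *For every $K$ there is an $m$ with the following property. If $n\ge m$ and $p_0$ is an even probability vector on $\mathbb Z_n$ with $p_0(x)\le K(1+|x|)^{-2}$, then $p_t(0)\ge19/20$ for some $t\le m$. On $\mathbb Z$, the same hypotheses on $p_0$ imply $p_t(0)\to1$.*

*Proof.* We begin with $\mathbb Z$. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, set $g_t(\omega)=\big(\sum_xp_t(x)e^{-ix\omega}\big)^2$. Then $g_t(0)=1$, and $g_{t+1}$ is proportional to $(g_t*g_t)^2$.

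For $t\ge1$ we have $p_t(x)=O(|x|^{-4})$, so $g_t$ is $C^2$. An interval around $0$ on which $g_t>0$ doubles at each step. Some $g=g_t$ is therefore positive everywhere, and satisfies $(\log g)''\ge-B$ for some $B$.

This bound persists. Indeed,

$$
e^{B\omega^2/4}(g*g)(\omega)=\int_0^{2\pi}e^{B\omega^2/4}\,g(\omega/2+y)\,g(\omega/2-y)\,dy
$$

is an integral of log-convex functions of $\omega\in\mathbb R$, so it is log-convex. Hence $(\log(g*g)^2)''\ge-B$.

By periodicity, $|(\log g_t)'|\le2\pi B$ for all later $t$. The sequence $g_t$ is thus precompact in $C(\mathbb T)$, with Lipschitz limit points. By Lemmas A.2 and A.3, each limit point is the constant $1$. Parseval's identity gives $\sum_xp_t(x)^2\to1$, and evenness forces $p_t(0)\to1$.

Now suppose that the statement on $\mathbb Z_n$ fails for every $m$. Regard the counterexamples $p_0^{(m)}$ as vectors on the integers in $(-n/2,n/2]$. By dominated convergence, a subsequence converges in $\ell_1(\mathbb Z)$ to an even probability vector $p_0$ with the same decay.

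Periodization commutes with convolution, and $\|(\operatorname{Per}u)^2-\operatorname{Per}(u^2)\|_1\to0$ as $n\to\infty$ for each $u\in\ell_1(\mathbb Z)$. By induction, $\|p_t^{(m)}-\operatorname{Per}p_t\|_1\to0$ for each fixed $t$. This contradicts $p_t(0)\to1$. ∎

**Lemma A.5.** *Let $f_t$ be the orbit on $\mathbb R$ of the uniform density on $[-1,1]$. Put $s_t=\varphi_1(0)/f_t(0)$ and $\tilde f_t(x)=s_tf_t(s_tx)$. Then $a_t:=\|\tilde f_t-\varphi_1\|_*\to0$.*

*Proof.* Convolution and squaring preserve log-concavity. Each $\tilde f_t$ is thus an even log-concave density, with value $b=\varphi_1(0)$ at the origin. Monotonicity on $[0,\infty)$ gives $\tilde f_t(1/b)\le b/2$. Log-concavity then gives $\tilde f_t(x)\le b\,2^{-b|x|}$ for $|x|\ge1/b$.

By Helly's selection theorem, every subsequence has a further subsequence converging pointwise, in $L^1$ and in $L^{3/2}$ to an even unimodal density. By Lemmas A.2 and A.3, this density is Gaussian.

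Concave functions that converge almost everywhere to a finite limit converge locally uniformly. Applying this to $\log\tilde f_t$ shows that the limit has value $b$ at $0$, so it is $\varphi_1$. The uniform tail bound upgrades the convergence to $\|\cdot\|_*$. ∎

### A.4 A complete run from a near-Gaussian

**Proposition A.6.** *Let $\eta>0$ be sufficiently small. Consider even probability vectors $p_0$ on $\mathbb Z_n$ with $\|p_0-\theta_V\|_{(V)}\le\eta$, where $V\to\infty$ and $V\le(1-2\delta)v_*$. For large $V$ there is a time $\tau$ such that:*

1. *$\log\tau=(1+O(\eta)+o(1))\,4\pi^2V/3$;*
2. *$p_t(1)\ge p_t(0)/2$ for all $t\le\tau$;*
3. *$1-p_{\tau+m+j}(0)\le4^{-2^j}$ for all $j\ge0$, where $m$ depends only on $\delta$.*

*Moreover, $p_t(0)/p_0(0)=1+O(\eta)+o(1)$ for each fixed $t$, and the constant in $O(\eta)$ does not depend on $t$.*

*Proof.* Write $v_t=v(p_t)$ and $\rho_t=\rho(p_t)$. Lemma 2.1 gives $v_0=(1+O(\eta))V$ and $\rho_0=O(\eta)$. Let $t_1=N\lceil20V\rceil$.

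*The transient.* As long as $v_t$ stays in the admissible interval $[V/2,(1+\delta)V]$, unrolling (3) and (11) gives

$$
\rho_t\le C\eta\,2^{-t/N}+C\varepsilon(V/2).
$$

By (4), the total change in $\log v_t$ during the first $2t_1$ steps is then at most

$$
C\eta^2+Ct_1\big(\varepsilon(V/2)^2+d(V/2)\big)=O(\eta^2)+o(1).
$$

By induction, $v_t$ does stay in the interval, and $v_t=(1+O(\eta)+o(1))V$ for $t\le2t_1$. Evaluating the decomposition at $0$ proves the last assertion.

For $t_1\le t\le2t_1$ we have $\rho_t\le C\varepsilon(V/2)$. By (4), $v_t$ changes only by an additive $o(1)$ over this period, so $\varepsilon(v_t)$ varies by a factor of at most two. Unrolling (3) once more gives

$$
\rho_{2t_1}\le2^{-20V}+C\varepsilon(v_{2t_1})\le K\varepsilon(v_{2t_1})
$$

for a constant $K$, because $20\log2>\frac54\pi^2$. We take $K$ to be at least twice the constant $C$ in (3).

*The stall.* Suppose $\rho_t\le K\varepsilon(v_t)$ at the start of a block of $N$ steps. By (11), the residual is $O(\varepsilon(v_t))$ throughout the block. Since $\varepsilon^2=o(d)$, we can choose $v_{\min}$ so that (4) gives, successively for each step $i$ of the block,

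$$
c\,v_i^2e^{-4\pi^2v_i/3}\ \le\ v_i-v_{i+1}\ \le\ C\,v_i^2e^{-4\pi^2v_i/3}<1. \tag{12}
$$

Here we use that $\varepsilon(v_i)$ increases as $v_i$ decreases. For the same reason, (3) restores $\rho\le K\varepsilon(v)$ at the end of the block. Thus (12) holds from time $2t_1$ until the first time $\tau$ at which $v_\tau\le v_{\min}+1$.

Let $\bar v=v_{2t_1}$. By (12), lowering the variance from $\bar v$ to $\bar v-1$ takes at least $c\,\bar v^{-2}e^{4\pi^2\bar v/3}$ steps. The whole descent takes at most $C\bar v\,e^{4\pi^2\bar v/3}$ steps. This proves item 1. Item 2 holds because the variance is large and the residual is small up to time $\tau$.

*The finish.* At time $\tau$, both $v_\tau$ and $\|p_\tau\|_{(v_\tau)}$ are bounded by constants. Hence $p_\tau(x)\le C(1+|x|)^{-2}$. As $n\to\infty$, Lemma A.4 applies, and Claim 3.2 gives item 3. ∎

### A.5 Ring lattices

We now prove Theorem 2.3. Let $p_t$ be the orbit of $R(n,k)$, and let $f_t,s_t,a_t$ be as in Lemma A.5. The term $o(1)$ refers to $k,n/k\to\infty$ with $t$ fixed.

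*Reaching a near-Gaussian.* For fixed $t$, the vector $p_t$ is supported on $|x|\le2^tk$, so no wrap-around has occurred. Induction using Riemann sums shows that $kp_t(x)-f_t(x/k)\to0$ uniformly in $x$. With $V_t=s_t^2k^2$, we obtain

$$
\|p_t-\theta_{V_t}\|_{(V_t)}\le a_t+o(1). \tag{13}
$$

*The constant $\kappa$.* For the moment take $n=k^3$. Apply the last assertion of Proposition A.6 starting from a large fixed time $t$. For every $t'>t$,

$$
\frac{s_t}{s_{t'}}=\lim_{k\to\infty}\frac{p_{t'}(0)}{p_t(0)}=1+O(a_t).
$$

Hence $\log s_t$ is a Cauchy sequence, and $s_t\to\kappa\in(0,\infty)$. In particular, $f_t\to\varphi_{\kappa^2}$.

*Case 1.* Choose $\delta$ with $\limsup v/v_*<1-3\delta$. For any sufficiently small $\eta$, fix $t$ so large that $a_t<\eta$ and $|s_t^2/\kappa^2-1|<\eta$. By (13), Proposition A.6 applies from time $t$ with $V=V_t$. Item 3 gives $\mathbf P_\infty=\mathbf I$.

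We have $\|\mathbf P_i-\mathbf I\|_\infty=2(1-p_i(0))$. This is $2-o(1)$ for $i\le t$. By item 2 and evenness, it is at least $1$ for $t\le i\le t+\tau$. Together with item 3, this shows

$$
t+\tau<T(n,k)\le t+\tau+m+1,
$$

and gives the doubly exponential bound. Item 1 yields the exponent on letting first $n\to\infty$ and then $\eta\to0$.

*Case 2.* We show that the dual orbit $q_t$ of Claim 3.1 reaches a near-Gaussian. Put $\tilde V=v_*^2/V_t$, which tends to infinity, and write $\zeta=\xi/\sqrt{\tilde V}$ for $|\xi|\le n/2$. The constants below do not depend on the large fixed time $t$, because $s_t$ converges.

By (13), (6) and Poisson summation,

$$
\big|\hat p_t(\xi)-e^{-\zeta^2/4}\big|\le Ca_t+o(1)\qquad\text{uniformly in }\xi. \tag{14}
$$

We also need decay in $\zeta$. Before wrap-around, $p_{t-1}$ is an even log-concave sequence with maximum at most $C/k$. Summation by parts gives $|\hat p_{t-1}(\xi)|\le C(1+|\zeta|)^{-1}$. Next,

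$$
\hat p_t=\frac{\hat p_{t-1}^{\,2}*\hat p_{t-1}^{\,2}}{\sum_\xi\hat p_{t-1}(\xi)^4}.
$$

By (14) at time $t-1$, the denominator is at least $c\sqrt{\tilde V}$. The convolution bound in (6) therefore gives $|\hat p_t(\xi)|\le C(1+|\zeta|)^{-2}$. Multiplying (14) by $|\hat p_t|+e^{-\zeta^2/4}$, we get

$$
(1+|\zeta|)^2\,\big|\hat p_t(\xi)^2-e^{-\zeta^2/2}\big|\le Ca_t+o(1).
$$

After normalization, this reads $\|q_t-\theta_{\tilde V}\|_{(\tilde V)}\le Ca_t+o(1)$.

Since $\limsup v_*/v<1$, Proposition A.6 applies to the dual orbit as in Case 1. The exponent is now

$$
\frac{4\pi^2}3\cdot\frac{v_*^2}{v}=\frac{n^2}{6v}.
$$

For $i\le t$, the support of $p_i$ has size $o(n)$, so $\|p_i-\frac1n\|_1=2-o(1)$. For $t\le i\le t+\tau$, item 2 and Claim 3.1 give $\|p_i-\frac1n\|_1\ge2^{-1/2}$. Finally, item 3 and Claim 3.1 give $\|p_{t+\tau+m+j}-\frac1n\|_1\le2\cdot2^{-2^j}$. Thus $\mathbf P_\infty=\frac1n\mathbf 1\mathbf 1^\top$, and the same bounds on $T(n,k)$ hold as in Case 1. ∎

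### A.6 A technical lemma

**Lemma A.7.** *Let $v$ be admissible and $u=\theta_v*\theta_v$. Then:*

*(a) $\|u-\theta_{2v}\|_{(v)}+\|U(\theta_v)-\theta_v\|_{(v)}+\big|\sum\theta_v-1\big|\le C\varepsilon$.*

*(b) $\max\big|4\sqrt{8\pi v}\;\theta_v*(w_vu)-w_v\big|\le Cv\varepsilon$.*

*(c) $|\ell_v(\theta_v)|\le C\varepsilon$, and $\ell_v(U(\theta_v)-\theta_v)=-(8\pi^2\gamma+o(1))\,d$.*

*Proof.* Put $\lambda=n^2/v$. Admissibility gives $\lambda\ge8\pi^2v/(1-\delta)^2$. For every fixed $b$, it follows that

$$
\lambda^be^{-\lambda/8}=O(\varepsilon),\qquad \lambda^be^{-\lambda/6}=o(d). \tag{15}
$$

Suppose that $|A(x)|,|B(x)|\le C(1+x^2/v)e^{-x^2/(4v)}$. The identity $x^2+(x+jn)^2=2(x+jn/2)^2+j^2n^2/2$ bounds the cross terms in a product of periodizations:

$$
\max\big|\operatorname{Per}A\cdot\operatorname{Per}B-\operatorname{Per}(AB)\big|\le\lambda^{O(1)}e^{-\lambda/8}. \tag{16}
$$

The weight $(1+|x|/\sqrt v)^2$ is $O(\lambda)$ on $\mathbb Z_n$, so it is absorbed by (15).

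(a) By (5), $u=\operatorname{Per}(\varphi_{2v}\vartheta)$ with $\vartheta=1+O(\varepsilon)$. This gives the first bound. The second follows from (16) and the identity $\sqrt{8\pi v}\,\varphi_{2v}^2=\varphi_v$. The third is Poisson summation.

(b) By (16), $w_vu=\operatorname{Per}(W_v\varphi_{2v})+O(\varepsilon)$ in $\|\cdot\|_{(v)}$. By (6), this error contributes $O(\varepsilon)$ to the expression in (b). For the main term, use

$$
W_v\varphi_{2v}=2^{-1/2}\Big(\frac{x^2}v-\frac23\Big)\varphi_v,\qquad
\varphi_v(y)\varphi_v(x-y)=\varphi_{2v}(x)\,\varphi_{v/2}(y-x/2).
$$

Poisson summation gives

$$
\sum_{y\in\mathbb Z}\Big(\frac{y^2}v-\frac23\Big)\varphi_{v/2}(y-x/2)=\frac14\Big(\frac{x^2}v-\frac23\Big)+O\Big(\varepsilon\Big(v+\frac{x^2}v\Big)\Big).
$$

Multiply by $4\sqrt{8\pi v}\cdot2^{-1/2}\varphi_{2v}(x)=4e^{-x^2/(4v)}$ and periodize.

(c) Let $\psi=W_v\varphi_v$. Unfolding the periodizations gives

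$$
\ell_v(\theta_v)=\sum_{x\in\mathbb Z}\psi(x)+E_1,\qquad
\ell_v(U(\theta_v))=\sum_{x\in\mathbb Z}\psi(x)\vartheta(x)^2+E_2,
$$

where $E_1$ and $E_2$ collect the terms with a nonzero relative shift. Their Gaussian exponents satisfy, respectively,

$$
\min_{x\in\mathbb R}\Big(\frac{x^2}{4v}+\frac{(x+jn)^2}{2v}\Big)=\frac{j^2\lambda}6,
\qquad
\min_{x\in\mathbb R}\frac{x^2+(x+in)^2+(x+jn)^2}{4v}=\frac{(i^2-ij+j^2)\lambda}6 .
$$

Completing the square and summing shows that $|E_1|+|E_2|\le\lambda^{O(1)}e^{-\lambda/6}$, which is $o(d)$ by (15).

By (8), the transform $\Psi(\omega)=\int\psi(x)e^{-i\omega x}\,dx$ equals $-\gamma v\,\omega^2e^{-v\omega^2/3}$. Thus $\sum_x\psi(x)=\sum_m\Psi(2\pi m)=O(d)$, which proves the first bound.

For the second, note that $\vartheta(x)^2-1=4(-1)^x\varepsilon+O(\varepsilon^2)$ and $\sum_x|\psi(x)|\le C$. Therefore

$$
\sum_{x\in\mathbb Z}\psi(x)\big(\vartheta(x)^2-1\big)
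=4\varepsilon\sum_{m\text{ odd}}\Psi(\pi m)+O(\varepsilon^2)
=-(8\pi^2\gamma+o(1))\,v\,e^{-4\pi^2v/3},
$$

as claimed. ∎
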